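# On convergence and efficiency of maximum-likelihood APA with correlated inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The affine projection algorithm (APA) is a standard adaptive filter for echo cancellation. Jalali, Nuzman and Sun proposed ML-APA, which sets its regularization from the misalignment-to-noise ratio. They proved that the oracle-aided version asymptotically matches least squares when the regressors are independent white Gaussian vectors. This assumption excludes the tapped delay line, even with white input. We remove it. For a filter of length $L$ driven by a colored sub-Gaussian signal, the misalignment after $t$ samples is $(1+o(1))\kappa L/t$ with high probability, where $\kappa$ is an explicit function of the input spectrum. The estimate is two-sided and non-asymptotic, and holds at every update time after a burn-in nearly linear in $L$. It shows that ML-APA attains the least squares constant if and only if the input is white. For first-order autoregressive inputs the loss is less than a factor $4/3$. A whitened form of the algorithm has no loss for any of the spectra we consider.

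## I. Introduction

An adaptive filter learns the impulse response of a linear system from its input and noisy output. APA does this by correcting its estimate with the latest $P$ observations. Its regularization parameter controls the size of each correction, and must change over time if the filter is to be both fast and accurate.

Jalali, Nuzman and Sun [1] derived a rule for this parameter from maximum likelihood (ML) estimation. Their main theorem bounds the expected misalignment after one update, and yields the asymptotic bound $(1-\gamma_L)^{-1}L/t$ with $\gamma_L=O(\sqrt{\log L/L})$ for fixed $P$. Its proof needs each block of regressors to be rotationally invariant and independent of the past. In a delay line, consecutive regressors share $L-1$ entries, and the input is usually colored. The extension to correlated sources is left open in [1]. We carry it out for the same algorithm and determine the exact leading constant.

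### A. Problem statement

We observe
$$y_t=\mathbf x_t^T\mathbf w^*+z_t,\qquad \mathbf x_t,\mathbf w^*\in\mathbb R^L,$$
where the $z_t$ are i.i.d. Gaussian and independent of the regressors. For a delay line, $\mathbf x_t=[x_t,\dots,x_{t-L+1}]^T$. We rescale so that $z_t\sim\mathcal N(0,1)$. For an input of unit power, $a_t=\|\mathbf w_t-\mathbf w^*\|^2$ is then the normalized misalignment of [1].

Let $X_k=[\mathbf x_{kP+1},\dots,\mathbf x_{kP+P}]$, and let $\mathbf y_k,\mathbf z_k$ collect the corresponding outputs and noises. From a fixed $\mathbf w_0$, oracle-aided ML-APA computes
$$\mathbf w_{(k+1)P}=\mathbf w_{kP}+X_k(c_k^{-1}I+X_k^TX_k)^{-1}(\mathbf y_k-X_k^T\mathbf w_{kP}),\qquad c_k=\frac{a_{kP}}L. \tag{1}$$
Our goal is to determine $a_t$ at the update times $t=kP$.

### B. Related work and our contributions

The closest work is [1], which builds on the jointly optimized APA of [2]. Marshall and Mickelin [3] derive a deterministic step-size schedule for noisy Kaczmarz iterations with random row sampling. Collins-Woodfin et al. [4] obtain exact high-dimensional learning curves for adaptive step sizes, including oracle rules, over $O(L)$ independent Gaussian samples.

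For dependent data, Mou et al. [5] bound the last iterate of linear stochastic approximation at order $t_{\rm mix}L/t$, and obtain an optimal leading term after averaging. A delay line needs $L$ steps to forget its contents, so their last-iterate bound becomes small only beyond $L^2$ samples. Shen, Zhang and Zhou [6] obtain order $L/t$ when the regressors are conditionally centered with nondegenerate conditional covariance. Both conditions fail for a delay line. Djehiche, Mazhar and Rojas [7] analyze offline least squares on a white delay line.

To our knowledge, the following results are new.

- ML-APA converges without independence or whiteness, and its misalignment has an explicit leading constant (Theorems 1 and 2).
- This constant is reached after $L\,\mathrm{polylog}(L)$ samples for a fixed initial misalignment, for all projection orders up to order $L/\log L$.
- The constant identifies exactly when ML-APA matches least squares, and what it loses otherwise.

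We also sharpen the theorem of [1] in its own model (Proposition 1).

Several tools are borrowed. Energy identities are standard in adaptive filtering [8]. Triangular truncation was applied to Kaczmarz sweeps by Oswald and Zhou [9]. Our covariance estimate follows the Toeplitz method of [10] and [7]. Our mean dynamics are a small-step form of the equations in [4], with a different step-size rule. The main additional difficulty is that $c_k$ depends on past noise and on inputs that are still in the delay line.

### C. Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_{\min}$ for the smallest singular value. We set $\mathbf e_k=\mathbf w_{kP}-\mathbf w^*$ and $\Lambda_t=\log(L+t)$. The letter $C$ and the symbols $O(\cdot)$ and $\asymp$ involve constants that depend only on the fixed parameters of the theorem at hand. They never depend on $L$, $P$, $t$ or $a_0$.

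### D. Organization of this paper

Section II gives properties of APA that hold for every input. Section III states the main results, and Section IV treats the whitened algorithm. Section V contains the proofs and Section VI concludes. Two auxiliary lemmas are in the appendices.

## II. Statistical behavior of APA for arbitrary inputs

Put $A_k=(I+c_kX_kX_k^T)^{-1}$ and $\mathbf r_k=\mathbf z_k-X_k^T\mathbf e_{k+1}$. For any positive weights $c_k$, the update in (1) is equivalent to
$$\mathbf e_{k+1}=A_k(\mathbf e_k+c_kX_k\mathbf z_k)=\mathbf e_k+c_kX_k\mathbf r_k. \tag{2}$$
It follows that $\mathbf r_k=(I+c_kX_k^TX_k)^{-1}(\mathbf z_k-X_k^T\mathbf e_k)$.

**Lemma 1.** *Every solution of (2) satisfies*
$$\begin{aligned}\|\mathbf e_{k+1}\|^2-\|\mathbf e_k\|^2&=2c_k(\mathbf z_k-\mathbf r_k)^T\mathbf r_k-c_k^2\|X_k\mathbf r_k\|^2\\&\le c_k\min\{\tfrac12\|\mathbf z_k\|^2,\ \|\mathbf z_k\|^2-\|\mathbf r_k\|^2\}.\end{aligned} \tag{3}$$
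*If the regressors and weights are deterministic and the weights are at most $b$, the solution started at zero is centered Gaussian with covariance $\preceq\frac b2I$.*

*Proof.* Expanding $\|\mathbf e_{k+1}-c_kX_k\mathbf r_k\|^2$ gives the identity, and completing squares gives the inequality. The covariance evolves by $\Sigma\mapsto A\Sigma A+c(A-A^2)$. If $\Sigma\preceq\frac b2I$ and $c\le b$, the new covariance is at most $\frac b2(I-(I-A)^2)$. ∎

For a run of consecutive blocks $i,\dots,k-1$, write $X=[X_i,\dots,X_{k-1}]$. Let $T$ be the block lower-triangular part of $X^TX$, including the diagonal blocks. Stack the vectors $\mathbf z_j$, $\mathbf r_j$ and $\mathbf u_j=c_j\mathbf r_j$ into $\mathbf z,\mathbf r,\mathbf u$. Then (2) gives
$$\mathbf e_k=\mathbf e_i+X\mathbf u,\qquad \mathbf z-\mathbf r=X^T\mathbf e_i+T\mathbf u. \tag{4}$$

## III. ML-APA with correlated inputs

Let $R\succ0$ have eigenvalues $\lambda_1,\dots,\lambda_L$. Define $\kappa=\kappa(R)>1/(2\lambda_{\min})$ by
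$$\frac1L\sum_{i=1}^L\frac{\kappa\lambda_i}{2\kappa\lambda_i-1}=1. \tag{5}$$
The left side decreases from $\infty$ to $1/2$, so the solution is unique. Moreover $\kappa\le1/\lambda_{\min}$.

To see where (5) comes from, recall that stochastic approximation with step $\gamma/t$ has asymptotic covariance $\gamma^2R(2\gamma R-I)^{-1}/t$ [11]. Equation (5) says that the resulting misalignment, divided by $L$, reproduces the step. We prove that the feedback in (1) finds this solution.

Our main theorem treats the regressors as deterministic. Let $n_L=\lfloor L/(D\log L)\rfloor$. Call the regressors *$(R,D)$-exciting* if the following conditions hold.

- **(E1)** For all $s\ge0$ and $n\ge1$,
$$\Big\|\sum_{i=s+1}^{s+n}\mathbf x_i\mathbf x_i^T-nR\Big\|\le D\big(\sqrt{nL\Lambda_{s+n}}+L\Lambda_{s+n}\big).$$
- **(E2)** For $0\le s\le L^3$, we have $\sigma_{\min}^2([\mathbf x_{s+1},\dots,\mathbf x_{s+n_L}])\ge L/D$.
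- **(E3)** The distance from $\mathbf e_0$ to the span of $\mathbf x_1,\dots,\mathbf x_{n_L}$ is at least $\|\mathbf e_0\|/2$.

**Theorem 1.** *Fix $0<m\le M$, $g>0$, $D\ge1$ and $q>0$, and let $\alpha=\min(g,m)/(16M)$. There are constants $C,L_0$ with the following property. Let $L\ge L_0$, $mI\preceq R\preceq MI$ and $2\lambda_{\min}-1/\kappa\ge g$. Run (1) on $(R,D)$-exciting regressors, with $1\le P\le n_L$ and $0<a_0\le e^L$. Put*
$$t_0=L(\log L)^4\log(L+a_0)+\frac L{a_0},\qquad \varepsilon_t=C\Big[\Big(\frac{t_0}t\Big)^\alpha+\sqrt{\frac{\log L}L}\Big].$$
*Then, for every update time $t=kP\ge Ct_0$, with probability at least $1-L^{-q}$,*
$$\Big|\frac{t\,a_t}L-\kappa\Big|\le\varepsilon_t. \tag{6}$$
*More generally, for each symmetric $B$ that commutes with $R$ and has $\|B\|\le1$, with the same probability,*
$$\Big|\frac tL\,\mathbf e_k^TB\mathbf e_k-\frac{\kappa^2}L\operatorname{tr}\big(BR(2\kappa R-I)^{-1}\big)\Big|\le\varepsilon_t. \tag{7}$$

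There is no upper limit on $t$. Taking $B=R/M$ gives the residual echo power. The next theorem verifies the hypotheses for delay lines.

**Theorem 2.** *Let $x_t=\sum_{j\in\mathbb Z}\phi_j\xi_{t-j}$, where $\sum_j\phi_j^2<\infty$ and the $\xi_t$ are i.i.d., centered, sub-Gaussian and of unit variance. Assume that the spectral density $S(\omega)=|\sum_j\phi_je^{-ij\omega}|^2$ is positive and Lipschitz on the circle. Let $\mathbf x_t=[x_t,\dots,x_{t-L+1}]^T$ and $R=\mathrm E[\mathbf x_t\mathbf x_t^T]$.*

*For every $q$ there are $D$ and $g>0$ such that, for all large $L$, the matrix $R$ satisfies the hypotheses of Theorem 1 with $m=\min S$ and $M=\max S$, and the regressors are $(R,D)$-exciting with probability at least $1-L^{-q}$. Hence (6) and (7) hold with probability at least $1-2L^{-q}$. As $L\to\infty$, $\kappa(R)$ tends to the unique $\kappa_S>1/(2m)$ with*
$$\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\kappa_SS(\omega)}{2\kappa_SS(\omega)-1}\,d\omega=1. \tag{8}$$

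This covers white Gaussian and binary inputs, and stable Gaussian ARMA inputs whose spectrum has no zeros. The independent regressors of [1] also satisfy the hypotheses of Theorem 1 with high probability, with $R=I$ and $\kappa=g=1$.

### A. Initial steps

While the misalignment is large, the error is halved within $O(L\log^4L)$ samples (Lemma 4). The burn-in therefore grows only logarithmically with $a_0$, as in [1], at the price of a polylogarithmic factor in $L$. The term $L/a_0$ in $t_0$ accounts for a filter that starts below the curve $\kappa L/t$.

In the independent model, the one-step bound of [1] can itself be improved.

**Proposition 1.** *If the $\mathbf x_t$ are independent $\mathcal N(0,I)$ vectors, then for all $L,P\ge1$,*
$$1-\frac PL\frac{a_t}{1+a_t}\le\frac{\mathrm E[a_{t+P}\mid\mathbf w_t]}{a_t}\le1-\frac PL\,\frac{a_t}{1+a_t+a_t(P+1)/L}.$$

Thus [1, Theorem 1] holds with $\gamma_L=(P+1)/(L+P+1)$, with no condition on $L$ or $P$.

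### B. Asymptotic efficiency of ML-APA

Given the regressors, offline least squares has mean squared error $\operatorname{tr}[(\sum_{i\le t}\mathbf x_i\mathbf x_i^T)^{-1}]$. By (E1), this equals
$$\big(1+O(\sqrt{L\Lambda_t/t})\big)\frac{\kappa_{\rm LS}L}t,\qquad \kappa_{\rm LS}=\frac1L\operatorname{tr}R^{-1}.$$
Jensen's inequality applied to (5) gives
$$1=\frac1L\sum_i\frac\kappa{2\kappa-1/\lambda_i}\ge\frac\kappa{2\kappa-\kappa_{\rm LS}}.$$
Hence $\kappa\ge\kappa_{\rm LS}$, with equality exactly when $R$ is a multiple of $I$. The same argument applies to (8), with $\kappa_{\rm LS}=\frac1{2\pi}\int S^{-1}$. For long delay lines, therefore, *ML-APA matches least squares if and only if the input is white*. Increasing $P$ within the range of Theorem 1 does not change the constant.

Consider a unit-power first-order autoregressive input with coefficient $\varrho\in[0,1)$. Here
$$\kappa_{\rm LS}=\frac{1+\varrho^2}{1-\varrho^2},\qquad \frac1{S(\omega)}=\kappa_{\rm LS}-\sqrt{\kappa_{\rm LS}^2-1}\,\cos\omega.$$
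Equation (8) becomes $3\kappa_S^2-4\kappa_{\rm LS}\kappa_S+1=0$, and the root above $1/(2m)$ satisfies
$$\frac{\kappa_S}{\kappa_{\rm LS}}=\frac{2+\sqrt{4-3\kappa_{\rm LS}^{-2}}}3<\frac43.$$
The loss is below $1.25$ dB however strong the correlation is.

Over general spectra the loss is unbounded. Indeed $\kappa_S>1/(2\min S)$, while a sufficiently narrow notch barely changes $\int S^{-1}$. Both conclusions are consistent with the experiments in [1], where ML-APA comes close to least squares on autoregressive input but keeps a gap on speech.

## IV. Whitened ML-APA

The derivation in [1] begins with a general error covariance and then takes it proportional to $I$. Taking it proportional to $R^{-1}$ instead gives
$$\mathbf w_{(k+1)P}=\mathbf w_{kP}+R^{-1}X_k(c_k^{-1}I+X_k^TR^{-1}X_k)^{-1}(\mathbf y_k-X_k^T\mathbf w_{kP}),\qquad c_k=\frac{\mathbf e_k^TR\mathbf e_k}L. \tag{9}$$
This is the preconditioning used in LMS/Newton filters [12], and it requires knowledge of $R$. For an autoregressive input of order $p$, the matrix $R^{-1}$ is banded and the extra cost is $O(pL)$ per sample.

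**Corollary 1.** *For the inputs of Theorem 2, algorithm (9) satisfies $|ta_t/L-\kappa_{\rm LS}|\le\varepsilon_t$ with probability at least $1-2L^{-q}$. The conditions on $P$, $a_0$ and $t$ are those of Theorem 1, with $a_0$ replaced by $\mathbf e_0^TR\mathbf e_0$ and with possibly different constants.*

## V. Proof of the main results

We use three published inequalities.

- **Hanson–Wright** [13]. If $\boldsymbol\xi$ has independent, centered, uniformly sub-Gaussian entries, then $|\boldsymbol\xi^TW\boldsymbol\xi-\mathrm E\boldsymbol\xi^TW\boldsymbol\xi|\le C(\sqrt u\|W\|_F+u\|W\|)$ with probability at least $1-2e^{-u}$.
- **Gaussian concentration** [14]. For standard Gaussian $\mathbf g$, $\mathrm P(\|W\mathbf g\|>\|W\|_F+u\|W\|)\le e^{-u^2/2}$.
- **Lévy's inequality** [14]. Partial sums of independent symmetric vectors satisfy $\mathrm P(\max_{k\le K}\|\mathbf s_k\|>u)\le2\mathrm P(\|\mathbf s_K\|>u)$.

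Until the end of the proof of Theorem 1, its hypotheses are in force and $L$ is large. Stopping times refer to the noise blocks, and a quantity indexed by $j$ is *predictable* if it is determined before $\mathbf z_j$ is drawn.

"With high probability" (w.h.p.) means with conditional probability at least $1-O(L^{-q'})$, where $q'$ is fixed and as large as needed. We intersect only polynomially many such events, with an exponent depending only on $\alpha$.

**Lemma 2.** *Let $W=[W_0,\dots,W_{K-1}]$ be deterministic, and let $b_j$ be predictable scalars with $|b_j|\le b$. With probability at least $1-4e^{-L/2}$,*
$$\max_{k\le K}\Big\|\sum_{j<k}b_jW_j\mathbf z_j\Big\|\le b\big(\|W\|_F+\sqrt L\|W\|\big).$$

*Proof.* We use the standard device of completing the variance. With an independent copy $(\mathbf z_j')$ of the noise, put $\mathbf g_j^\pm=b_j\mathbf z_j\pm(b^2-b_j^2)^{1/2}\mathbf z_j'$. Each of these two sequences is i.i.d. $\mathcal N(0,b^2I)$, and $b_j\mathbf z_j=(\mathbf g_j^++\mathbf g_j^-)/2$. Apply Gaussian concentration and Lévy's inequality to each sequence. ∎

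**Lemma 3.** *For a run of $n$ samples ending by time $t$,*
$$\|X\|^2\le C(n+L\Lambda_t),\qquad \|T\|\le C(n+L\Lambda_t^2),\qquad \|T\|_F\le\sqrt L\|X\|^2.$$

*Proof.* The first bound follows from (E1). The third follows from $\|T\|_F\le\|X^TX\|_F=\|XX^T\|_F$.

For the second, split $T$ dyadically into its diagonal blocks and $\lceil\log_2(n/P)\rceil$ levels. Level $d$ consists of matrices $X_{\mathcal J}^TX_{\mathcal I}$ occupying disjoint rows and columns, where $\mathcal I,\mathcal J$ are adjacent runs of at most $2^d$ blocks. By the first bound, this level has norm at most $C(2^dP+L\Lambda_t)$. The diagonal obeys the bound for $d=0$. Summing proves the claim. ∎

### A. The initial phase

Put $a_*=\epsilon_*/\log^2L$, where the constant $\epsilon_*>0$ will be chosen in Lemma 7. Constants in this subsection may depend on it.

**Lemma 4.** *Suppose that the misalignment exceeds $a_*$ at a stopping time $t\le L^3/2$. Then w.h.p. the norm of the error is halved within $CL\log^4L$ further samples.*

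*Proof.* Relabel the starting block as $0$. Let $\tau$ be the first $k$ with $\|\mathbf e_k\|\le\|\mathbf e_0\|/2$, and put $\Phi_{k,i}=A_{k-1}\cdots A_i$. For $j<\tau$ we have $c_j\ge a_*/(4L)$.

*Step 1: contraction for all such weights.* Take a run of whole blocks with $L\log^2L\le n\le2L\log^2L$ samples. By (E1) and Lemma 3, $XX^T\succeq\frac{mn}2I$ and $\|T\|\le Cn$.

Run (2) without noise from an arbitrary vector $\mathbf e$, and let $\mathcal L$ be the total decrease in squared norm. By (3) and (E2),
$$\mathcal L=\sum_j\big(2c_j\|\mathbf r_j\|^2+\|X_j\mathbf u_j\|^2\big)\ge\frac{a_*}{2L}\|\mathbf r\|^2+\frac LD\|\mathbf u\|^2.$$
By (4), $X^T\mathbf e=-\mathbf r-T\mathbf u$. Therefore
$$\tfrac{mn}2\|\mathbf e\|^2\le2\|\mathbf r\|^2+2\|T\|^2\|\mathbf u\|^2\le Cn(\log L)^2\mathcal L.$$
Each run thus contracts squared norms by the factor $1-1/(C\log^2L)$. Hence there is $K_1$, with $L\le K_1P\le CL\log^4L$, such that
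$$\|\Phi_{k,k-K_1}\|\le\tfrac18\qquad\text{for }K_1\le k\le\min(\tau,K),\quad K=16K_1. \tag{10}$$

*Step 2: approximating the weights.* Let $\Theta=KP/L\le C\log^4L$ and $\delta=1/(100\sqrt\Theta)$. W.h.p. $\sum_{j<K}\|\mathbf z_j\|^2\le2KP$, and we work on this event.

By (3), $\log(c_{j+1}/c_j)\le\|\mathbf z_j\|^2/(2L)$. The upward variation of $\log c_j$ is therefore at most $\Theta$. Before $\tau$ we have $c_j\ge c_0/4$, so the total variation over $j<\min(\tau,K)$ is at most $2\Theta+2$.

Round $c_j$ to the grid $c_0e^{\delta\mathbb Z}$, but refresh the rounded value only when $\log c_j$ has moved by more than $\delta$ since the last refresh. This gives weights $\bar c_j$ with $|\log(\bar c_j/c_j)|\le2\delta$. They have at most $C\Theta/\delta$ jumps and take values in a fixed set of size $C\Theta/\delta$. They therefore belong to a family of at most $\exp(C\log^7L)$ schedules that is determined at the start.

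*Step 3: the accumulated noise.* Fix $i<k\le\min(\tau,K)$. Let $\mathbf n_j$ and $\bar{\mathbf n}_j$ solve (2) from zero at block $i$, with weights $c_j$ and $\bar c_j$ respectively. Thus $\mathbf n_k=\mathbf e_k-\Phi_{k,i}\mathbf e_i$. Maxima in this step are over $i\le j<k$.

For a fixed schedule and fixed $i,k$, Lemma 1 and Gaussian concentration give
$$\|\bar{\mathbf n}_k\|^2\le0.51\,L\max_j\bar c_j$$
except with probability $e^{-L/C}$. W.h.p. this holds for all schedules in the family and all $i<k\le K$.

Let $\mathbf r_j$ now denote the residuals of $\mathbf n$. The difference $\mathbf n-\bar{\mathbf n}$ solves (2) with weights $\bar c_j$ and noise $(c_j/\bar c_j-1)\mathbf r_j$. Apply the first bound in (3) to this difference and the second to $\mathbf n$:
$$\begin{aligned}\|\mathbf n_k-\bar{\mathbf n}_k\|^2&\le\sum_j\frac{(c_j-\bar c_j)^2}{2\bar c_j}\|\mathbf r_j\|^2\le3\delta^2\sum_jc_j\|\mathbf r_j\|^2\\&\le3\delta^2\sum_jc_j\|\mathbf z_j\|^2\le6\delta^2\Theta\max_j\|\mathbf e_j\|^2.\end{aligned}$$
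Since $\sqrt{0.51}\,e^{0.01}+\sqrt6/100<3/4$, we obtain
$$\|\mathbf e_k-\Phi_{k,i}\mathbf e_i\|\le\tfrac34\max_{i\le j<k}\|\mathbf e_j\|. \tag{11}$$

*Step 4: halving.* Suppose that $\tau>K$. Taking $i=0$ in (11) and using $\|\Phi_{k,0}\|\le1$ gives $\|\mathbf e_k\|\le4\|\mathbf e_0\|$ by induction. Taking $i=k-K_1$ and using (10) gives
$$\|\mathbf e_k\|\le\tfrac78\max_{k-K_1\le j<k}\|\mathbf e_j\|.$$
Hence $\|\mathbf e_K\|\le4(7/8)^{16}\|\mathbf e_0\|<\|\mathbf e_0\|/2$, a contradiction. ∎

A two-sided estimate also requires that the error does not fall far below $a_*$ in one step.

**Lemma 5.** *Let $k_*$ be the first $k$ with $\|\mathbf e_k\|^2\le a_*$. W.h.p.,*
$$k_*P\le\min(Ct_0,L^3),\qquad \|\mathbf e_{k_*}\|^2\ge\frac L{Ct_0}.$$

*Proof.* At most $C\log(L+a_0)\le CL$ halvings are needed, so Lemma 4 gives the first claim.

Let $K=\lfloor n_L/P\rfloor$ and $n=KP\ge n_L/2$. If $k_*\le K$, then (4) and (E3) give $\|\mathbf e_{k_*}\|^2\ge a_0/4$, which suffices.

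Now fix $k$ with $K<k\le L^3/P$, and consider the run from $i=k-K$ to $k-1$. Put
$$X^+=(X^TX)^{-1}X^T,\qquad \Delta=\operatorname{diag}(c_j^{-1}I_P),\qquad \mathbf p=X^T\mathbf e_i-(\Delta+T)X^+\mathbf e_i.$$
By (4), $\mathbf z-\mathbf p=(\Delta+T)X^+\mathbf e_k$.

Each block $\mathbf p_j$ is predictable. A standard Gaussian $\mathbf z_j$ satisfies $\mathrm Ee^{-\|\mathbf z_j-\mathbf v\|^2/2}\le2^{-P/2}$ for every fixed $\mathbf v$. Successive conditioning and Markov's inequality give
$$\mathrm P(\|\mathbf z-\mathbf p\|^2\le n/2)\le e^{n/4}2^{-n/2}\le e^{-n/11}.$$
So w.h.p. $\|\mathbf z-\mathbf p\|^2>n/2$ for all these $k$.

At $k=k_*$ we have $\|\Delta\|\le L/a_*$, $\|T\|\le CL\log^2L$ and $\|X^+\|^2\le D/L$. Thus $n/2\le CL(\log L)^4\|\mathbf e_{k_*}\|^2$. It follows that $\|\mathbf e_{k_*}\|^2\ge1/(C\log^5L)\ge L/(Ct_0)$. ∎

### B. The small-error phase

Put $\theta=1/\kappa\in[m,2M]$ and $Q=(2R-\theta I)^{-1}$. Then $\frac1{2M}I\preceq Q\preceq\frac1gI$. For small $h>0$, define
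$$\rho=1-\theta h,\qquad \eta=\sqrt h+\sqrt{\frac{\log L}L},\qquad \mathcal MB=\frac1\rho\Big(B-2hRB+\frac hL\operatorname{tr}(RB)I\Big).$$
Equation (5) says that $\operatorname{tr}(RQ)=L$, and hence $\mathcal MQ=Q$.

An *$h$-window* starts at a stopping time, with error $\mathbf e$ and $a=\|\mathbf e\|^2$, and lasts $n=P\lceil hL/(aP)\rceil$ samples. It is *admissible* if $a\Lambda^2\le h^2$, where $\Lambda$ is evaluated at its end.

**Lemma 6.** *Let $h$ be at most a sufficiently small constant, and let $B$ be symmetric and commute with $R$. In an admissible $h$-window, w.h.p. all errors satisfy $\|\mathbf e_k-\mathbf e\|\le C\sqrt{ha}$, and the final error $\mathbf e_+$ satisfies*
$$\mathbf e_+^TB\mathbf e_+=\rho\,\mathbf e^T(\mathcal MB)\mathbf e+\zeta(B)+O(h\eta a\|B\|). \tag{12}$$
*Conditionally on the start, $\mathrm Ee^{s\zeta(B)}\le\exp(Cs^2ha^2\|B\|^2/L)$ for all real $s$.*

*Proof.* Number the blocks $0,\dots,K-1$ and put $c=a/L$. Admissibility gives $L\Lambda^2\le hn$ and $h\le cn\le h+h^2$. By (E1) and Lemma 3,
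$$cXX^T=hR+O(h^{3/2}),\qquad \|X\|^2+\|T\|\le Cn,\qquad \|T\|_F\le Cn\sqrt L. \tag{13}$$
Let $b_j=\min(c_j,2c)$ and $\boldsymbol\nu_k=\sum_{j<k}b_jX_j\mathbf z_j$. Lemma 2, applied to $X$ and to $T$, gives w.h.p.
$$\max_k\|\boldsymbol\nu_k\|\le C\sqrt{ha},\qquad \|T(b_j\mathbf z_j)_j\|\le C\sqrt{hna}.$$

Let $\tau$ be the smaller of $K$ and the first $j$ with $c_j>2c$. Stack $\mathbf v_j=\mathbf z_j-\mathbf r_j$ over $j<\tau$, and restrict (4) to these blocks. Since $T$ is lower triangular,
$$\|\mathbf v-X^T\mathbf e\|\le C\sqrt{hna}+2c\|T\|\|\mathbf v\|\le C\sqrt{hna}+Ch\|\mathbf v\|.$$
Also $\|X^T\mathbf e\|\le C\sqrt{na}$. For small $h$ it follows that
$$\|\mathbf v\|\le C\sqrt{na},\qquad \|\mathbf v-X^T\mathbf e\|\le C\sqrt{hna}. \tag{14}$$

For $k\le\tau$ we have $\mathbf e_k-\mathbf e=\boldsymbol\nu_k-\sum_{j<k}c_jX_j\mathbf v_j$. The sum has norm at most $2c\|X\|\|\mathbf v\|\le Ch\sqrt a$. Thus $\|\mathbf e_k-\mathbf e\|\le C\sqrt{ha}$. This forces $\tau=K$ and gives $|c_j-c|\le C_1c\sqrt h$ throughout, for a constant $C_1$.

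In the sum, replace $c_j$ by $c$ and then $\mathbf v$ by $X^T\mathbf e$. By (13) and (14),
$$\mathbf e_+=\mathbf e-hR\mathbf e+\boldsymbol\nu_K+O(h^{3/2}\sqrt a). \tag{15}$$

Next let $\mathbf g=cX\mathbf z$, a Gaussian vector with covariance $c^2XX^T$. Apply Lemma 2 with the weights $c_j-c$ clipped to $[-C_1c\sqrt h,C_1c\sqrt h]$. It gives $\|\boldsymbol\nu_K-\mathbf g\|\le Ch\sqrt a$ w.h.p. Hanson–Wright and (13) then give, w.h.p.,
$$\boldsymbol\nu_K^TB\boldsymbol\nu_K=\mathbf g^TB\mathbf g+O(h^{3/2}a\|B\|)=\frac{ha}L\operatorname{tr}(RB)+O(h\eta a\|B\|).$$

Expanding the quadratic form in (15) proves (12) with $\zeta(B)=2\mathbf e^TB\boldsymbol\nu_K$. This is a sum of conditionally centered Gaussian terms, with variances at most $16c^2\|X_j^TB\mathbf e\|^2$. These bounds sum to at most $Cha^2\|B\|^2/L$, which proves the last claim. ∎

Over an unbounded horizon, some windows will violate these estimates. The next lemma shows that such failures cause little delay. Write $V=\mathbf e^TQ\mathbf e$.

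**Lemma 7.** *If $\epsilon_*$ is small enough, the following holds. Start at a stopping time $t\le L^3$ with misalignment at most $a_*$ and $V>b>0$. W.h.p., a stopping time with $b/C\le V\le b$ occurs within $CL/b$ further samples. The constants do not depend on $b$.*

*Proof.* Run successive $h$-windows with a small constant $h$, cutting a window short as soon as $\|\mathbf e_k-\mathbf e\|>\|\mathbf e\|/4$. Let $V_i$ be the value at the start of window $i$, and put $\delta=\theta h/2$. Call window $i$ *good* if it is not cut and $V_{i+1}\le(1-\delta)V_i$, and *bad* otherwise. By Lemma 6 with $B=Q$, an admissible window is bad with conditional probability at most $p=O(L^{-q'})$.

*The effect of a bad window.* A chi-square bound and a sum over $k$ show that w.h.p.
$$\|\mathbf z_k\|^2\le L\Lambda_{(k+1)P}\quad\text{for all subsequent }k. \tag{16}$$
Under (16), every step of an admissible window has length at most
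$$c_k\|X_k\|(\|\mathbf z_k\|+\|X_k\|\|\mathbf e_k\|)\le Ca\Lambda\le Ch\sqrt a\le\sqrt a/4.$$
So even a bad window has $C_0^{-1}\le V_{i+1}/V_i\le C_0$, for a constant $C_0\ge2$.

*All windows are admissible.* Choose $\beta>0$ with $\rho_1=(1-\delta)^{1-\beta}C_0^\beta<1$. Except with probability $\sum_{f\ge1}\binom{\lfloor f/\beta\rfloor}fp^f\le Cp$, the following holds:
$$\text{for every }i,\text{ at most }\beta i\text{ of the first }i\text{ windows are admissible and bad.} \tag{17}$$
Suppose that the windows before window $i$ are admissible and that (16) and (17) have held so far. Then $C_0^{-j}V_0\le V_j\le\rho_1^jV_0$ for $j\le i$. Window $i$ is therefore scheduled to end by time $L^3+CLC_0^i/V_0$. For this window,
$$a\Lambda^2\le C\rho_1^iV_0\big(\log L+i+\log(1/V_0)\big)^2\le C\epsilon_*+o(1)$$
as $L\to\infty$, uniformly in $i$. Here we used $V_0\le a_*/g$, and $C$ does not depend on $\epsilon_*$. Choose $\epsilon_*$ so that the right side is at most $h^2$ for large $L$. Admissibility follows by induction.

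*The time spent.* Call $i$ *live* if $V_0,\dots,V_i>b$ and neither (16) nor (17) has failed before window $i$. This is decided at the start of window $i$. The live indices form an interval $\{0,\dots,i_1\}$, whose length is bounded because $b<\rho_1^iV_0$ for live $i$.

Let $\chi_i$ indicate a bad window, and put
$$Y=\sum_{i\text{ live}}V_i^{-1},\qquad Z=\sum_{i\text{ live}}\chi_iV_i^{-1}.$$
Then $\mathrm EZ\le p\,\mathrm EY$. Summing the inequality $V_{i+1}^{-1}-V_i^{-1}\ge(\delta-2\chi_i)V_i^{-1}$ over $i<i_1$ gives
$$\delta Y\le2/b+2Z.$$
Hence $\mathrm EY\le C/b$ and $\mathrm P(Z>1/b)\le Cp$. So w.h.p. $Y\le C/b$.

Window $i$ lasts at most $CL/V_i$ samples, so the live windows take at most $CL/b$ samples in total. Under (16) and (17), the last one ends with $b/C_0\le V\le b$. ∎

### C. Proofs of the theorems

*Proof of Theorem 1.* Fix $t\ge Ct_0$ and set
$$H=\min\{(t/t_0)^{1/2},L^{1/\alpha}\},\qquad h=H^{-1/4},\qquad b=HL/t.$$
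By increasing $C$ and $L_0$, we may assume that $H$ exceeds any given constant. Since $b\le L/\sqrt{tt_0}$, Lemma 5 gives $V>b$ at block $k_*$. By Lemma 7, w.h.p. there is a stopping time $s_0\le Ct/H$ at which $V\asymp b$.

Condition on this state and call its $V$-value $V_0$. From $s_0$, run $J$ uncut $h$-windows, where $J$ is the least integer with $\rho^J\le H^{-2}$. Then $Jh\le C\log H$ and $J\le L^{1/\alpha}$. Let $s_j$ and $\hat{\mathbf e}_j$ be the time and the error after $j$ windows, and put
$$F_j(B)=\frac{\hat{\mathbf e}_j^TB\hat{\mathbf e}_j}{\rho^jV_0}.$$
Let $j_*$ be the smaller of $J$ and the first $j$ with $F_j(Q)\notin[\frac12,2]$.

*Admissibility.* A window $j<j_*$ has $a\le Cb$ and ends by time $CtH\le Ct^2$. Put $x=t/t_0\ge H^2$. Since $L\log^2t_0\le Ct_0$,
$$a\Lambda^2\le\frac{CHL\log^2t}t\le\frac{C(1+\log x)^2}{\sqrt x}\le x^{-1/4}\le h^2.$$
So Lemma 6 applies to these windows and gives
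$$F_{j+1}(B)=F_j(\mathcal MB)+\zeta_j(B)+O(h\eta\|B\|). \tag{18}$$
Here $\zeta_j(B)$ is conditionally sub-Gaussian with variance proxy $Ch\|B\|^2/L$. Set $\zeta_j=0$ for $j\ge j_*$. For deterministic matrices $B_j$, Chernoff's bound gives, w.h.p.,
$$\Big|\sum_j\zeta_j(B_j)\Big|\le C\eta\Big(h\sum_j\|B_j\|^2\Big)^{1/2}. \tag{19}$$
We use (18) and (19) at most $O(J^2)$ times.

*The size of the error.* Since $\mathcal MQ=Q$,
$$|F_j(Q)-F_i(Q)|\le C\eta(1+(j-i)h)\qquad(i\le j\le j_*). \tag{20}$$
We have $F_0(Q)=1$, and $\eta\log H$ is as small as we wish. Hence $F_j(Q)$ stays in $[\frac12,2]$ and $j_*=J$. In particular, $F_j(I)\asymp1$.

*The shape of the error.* Let $\ell(B)=\operatorname{tr}(BRQ)/L$, so that $\ell(I)=1$ and $\ell(Q)\asymp1$. For $\|B\|\le1$, put $B^\circ=B-\ell(B)Q/\ell(Q)$. Lemma 8 in Appendix A gives $\|\mathcal M^iB^\circ\|\le Ce^{-gih}$. Iterating (18) yields
$$F_j(B^\circ)=F_0(\mathcal M^jB^\circ)+\sum_{i<j}\Big[\zeta_i(\mathcal M^{j-1-i}B^\circ)+O\big(h\eta e^{-g(j-1-i)h}\big)\Big].$$
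By (19), both for $I$ and for the matrix $B$ in the theorem,
$$F_j(B)=\frac{\ell(B)}{\ell(Q)}F_j(Q)+O(e^{-gjh}+\eta). \tag{21}$$

*The elapsed time.* By (20) and (21), for $i\le j$,
$$\frac{\|\hat{\mathbf e}_j\|^2}{\|\hat{\mathbf e}_i\|^2}=\rho^{j-i}\Big[1+O\big(e^{-gih}+\eta(1+(j-i)h)\big)\Big].$$
Also $s_{i+1}-s_i=(1+O(h))hL/\|\hat{\mathbf e}_i\|^2$ and $h\sum_{d=1}^j\rho^d=\kappa\rho(1-\rho^j)$. Summing over $i<j$, with $g'=\min(g,m)/2$, we get
$$\frac{s_j-s_0}L\,\|\hat{\mathbf e}_j\|^2=\kappa+O(\eta+e^{-g'jh}). \tag{22}$$
For the error terms we used $h\sum_d\rho^d(1+dh)\le C$ and
$$h\sum_{i<j}\rho^{j-i}e^{-gih}\le jh\,e^{-2g'jh}\le Ce^{-g'jh}.$$

*Locating $t$.* We have $s_j-s_0\asymp(t/H)(\rho^{-j}-1)$, so $s_J>t$. Choose $j$ with $s_j\le t<s_{j+1}$. Then $\rho^{-j}\asymp H$ and $s_j-s_0=(1+O(h))t$. Since $\rho\ge e^{-4Mh}$,
$$e^{-g'jh}\le CH^{-g'/(4M)}=CH^{-2\alpha}.$$
By Lemma 6, the error $\mathbf e_k$ at time $t$ differs from $\hat{\mathbf e}_j$ by at most $C\sqrt h\|\hat{\mathbf e}_j\|$. Also $\sqrt h=H^{-1/8}\le H^{-2\alpha}$. Combining (21) and (22) gives
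$$\frac tL\mathbf e_k^TB\mathbf e_k=\kappa\,\ell(B)+O\Big(H^{-2\alpha}+\sqrt{\frac{\log L}L}\Big).$$
As $H^{-2\alpha}\le(t_0/t)^\alpha+L^{-2}$, this is (7). The case $B=I$ is (6). ∎

*Proof of Theorem 2.* Every Toeplitz covariance matrix of the input has its spectrum in $[m,M]$.

For (E1), apply Lemma 9 in Appendix B with $d=L$ and $u=(q+5)\Lambda_{s+n}$, and sum the failure probabilities over $s$ and $n$.

For (E2), the rows of $Y_s=[\mathbf x_{s+1},\dots,\mathbf x_{s+n_L}]$ are, up to reversal, $L$ consecutive regressors of length $n_L$. Apply Lemma 9 with $d=n_L$, $n=L$ and $u=(q+6)\log L$. For large $D$ it gives $Y_s^TY_s\succeq\frac{mL}2I$ for all $s\le L^3$, except with probability $O(L^{-q-2})$.

For (E3), each $\mathbf x_i^T\mathbf e_0$ is sub-Gaussian with variance proxy $Ca_0$. Except with probability $L^{-q-1}$, we therefore have $\|Y_0^T\mathbf e_0\|^2\le Ca_0n_L\log L$, with $C$ independent of $D$. The projection of $\mathbf e_0$ on the range of $Y_0$ then has squared norm at most
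$$\frac2{mL}\|Y_0^T\mathbf e_0\|^2\le\frac{Ca_0}D\le\frac34a_0$$
for large $D$.

Finally, $\int(S-m)^{-1}=\infty$ because $S$ is Lipschitz. The left side of (8) thus decreases from $\infty$ to $1/2$ on $(1/(2m),\infty)$, which defines $\kappa_S$. Szegő's theorem [15] states that $\frac1L\sum_if(\lambda_i)\to\frac1{2\pi}\int f(S)$ for every continuous $f$ on $[m,M]$. So the left side of (5) converges pointwise to that of (8). Strict monotonicity gives $\kappa(R)\to\kappa_S$, and $g=m-1/(2\kappa_S)$ works for large $L$. ∎

For independent $\mathcal N(0,I)$ regressors the same proof applies, with Lemma 9 replaced by the bound quoted in [1, Lemma 1]. That bound places the singular values of a standard Gaussian $d\times n$ matrix, $d\le n$, within $\sqrt d+\sqrt{2u}$ of $\sqrt n$, except with probability $2e^{-u}$.

*Proof of Corollary 1.* Algorithm (9) is (1) for the regressors $\tilde{\mathbf x}_t=R^{-1/2}\mathbf x_t$ and the errors $\tilde{\mathbf e}_k=R^{1/2}\mathbf e_k$. The bounds just proved give (E1) and (E2) for these regressors, with covariance $I$ and a larger $D$. The proof of (E3) also applies, because $\tilde{\mathbf x}_i^T\tilde{\mathbf e}_0=\mathbf x_i^T\mathbf e_0$. Now use (7) with covariance $I$, $\kappa=1$ and $B=mR^{-1}$. ∎

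*Proof of Proposition 1.* Put $c=a_t/L$, and let $\mu_1,\dots,\mu_P$ be the eigenvalues of $X_k^TX_k$. As in [1], rotational invariance gives
$$\mathrm E[a_{t+P}\mid\mathbf w_t]=c\,\mathrm E\operatorname{tr}A_k^2+c\,\mathrm E\operatorname{tr}(A_k-A_k^2)=a_t\Big(1-\frac1L\mathrm E\sum_i\frac{c\mu_i}{1+c\mu_i}\Big).$$
We have $\mathrm E\sum_i\mu_i=LP$ and $\mathrm E\sum_i\mu_i^2=LP(L+P+1)$. The Cauchy–Schwarz and Jensen inequalities give, respectively,
$$\frac{cLP}{1+c(L+P+1)}\le\mathrm E\sum_i\frac{c\mu_i}{1+c\mu_i}\le\frac{cLP}{1+cL}.\qquad∎$$

## VI. Conclusions

On a long tapped delay line with colored input, oracle-aided ML-APA has misalignment close to $\kappa L/t$ after a nearly linear burn-in. Equation (5) determines $\kappa$ and hence the exact loss relative to least squares. Whitening removes this loss.

As in the analysis of [1], we assume an oracle and block updates, so the incremental algorithm IML-APA is not covered. Theorem 1 holds with high probability and does not bound the contribution of the exceptional event to the mean. We have not optimized the constants, the exponent $\alpha$ or the logarithmic factors in $t_0$.

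## Appendix A. Mean behavior of the error spectrum

**Lemma 8.** *Let $h\le1/(4M)$. If $B$ is symmetric, commutes with $R$ and satisfies $\operatorname{tr}(BRQ)=0$, then $\|\mathcal M^jB\|\le Ce^{-gjh}\|B\|$.*

*Proof.* This is Doeblin's contraction argument. In a common eigenbasis of $B$ and $R$, put $d_i=2\lambda_i-\theta\in[g,2M]$, $f_i=d_iB_{ii}$ and $\pi_i=\lambda_i/(Ld_i)$. By (5), $\pi$ is a probability vector. The map $\mathcal M$ acts by
$$f_i\mapsto\Big(1-\frac{hd_i}\rho\Big)f_i+\frac{hd_i}\rho\sum_l\pi_lf_l.$$
Each new value is a convex combination that gives weight at least $gh$ to the same number. Hence $\max f-\min f$ shrinks by the factor $1-gh$ at every step.

The map preserves $\sum_i\pi_if_i/d_i=\operatorname{tr}(BRQ)/L=0$. Therefore $\max|f_i|\le\max f-\min f$ at every step, and the claim follows. ∎

## Appendix B. Sample covariance of a delay line

The following estimate is proved for white input in [7]. We include the argument for colored input.

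**Lemma 9.** *For the input of Theorem 2, form regressors of length $d$, with covariance $R_d$. For $n\ge1$ and $u\ge\log(2d)$, with probability at least $1-Cde^{-u}$,*
$$\Big\|\sum_{i=1}^n\mathbf x_i\mathbf x_i^T-nR_d\Big\|\le C(\sqrt{ndu}+du).$$

*Proof.* Any segment of the input is the image of $(\xi_t)$ under a linear map of norm at most $\sqrt M$. Hanson–Wright and sub-Gaussian tail bounds therefore apply to it, by truncating the series and passing to the limit. By Bernstein's derivative inequality, the maximum modulus of a trigonometric polynomial of degree at most $2d$ is at most twice its maximum over $Cd$ equally spaced points.

Call a matrix an *edge* if it is a submatrix of the convolution operator of a segment of at most $2d$ input samples. Its norm is at most the maximum modulus of the segment's Fourier transform. At each frequency, that transform is sub-Gaussian with variance proxy $Cd$. So the squared norm of an edge is at most $Cdu$ except with probability $Cde^{-u}$, and its expectation is at most $Cd\log(2d)$. If $n<d$, the data matrix is itself an edge and the claim follows.

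If $n\ge d$, let $U$ be the $(n+d-1)\times d$ convolution matrix of $x_1,\dots,x_n$, padded with zeros. The data matrix and $U$ share rows $d,\dots,n$, and their remaining rows form three edges. It therefore suffices to bound $U^TU-\mathrm EU^TU$. This matrix is Toeplitz, and its norm is at most $\sup_\omega|f(\omega)-\mathrm Ef(\omega)|$, where
$$f(\omega)=\sum_{\substack{1\le i,j\le n\\|i-j|<d}}x_ix_j\cos((i-j)\omega).$$
The matrix of this quadratic form has operator norm at most $2d$ and Frobenius norm at most $\sqrt{2nd}$. Applying Hanson–Wright at $Cd$ frequencies completes the proof. ∎
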